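\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\Rnk}{\R^{2n\times 2k}}
\newcommand{\Cfull}{\CC_*^{n\times k}}
\newcommand{\Spkn}{\mathrm{Sp}(2k,2n)}
\newcommand{\TX}{\mathrm{T}_X\Spkn}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sfac}{sf}
\DeclareMathOperator{\bsf}{bsf}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\range}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
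\newdefinition{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{A balanced SR retraction on the symplectic Stiefel manifold:\\
the optimal radius $1+\sqrt2$ and a global variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decomposition-based retractions on the symplectic Stiefel manifold $\Spkn$ compute a symplectic matrix from the sum $X+Z$ of a point and a tangent vector. The known ones, which use the SR decomposition or a generalized polar decomposition, exist for $\|Z\|_2<1$ and can blow up at the boundary of this ball. In this paper, we place an inexpensive balancing step in front of the SR decomposition. The resulting retraction still depends on $X+Z$ only and costs $O(nk^2)$ operations. It exists whenever $\|Z\|_2<1+\sqrt2$ or $\|Z\|_F<2+\sqrt2$, grows at most linearly, and can be chosen to coincide with the SR retraction on any ball of radius less than one. We prove that no continuous retraction depending on $X+Z$ only has a larger radius, in the Frobenius norm for all $k\le n$ and in the spectral norm for $2\le k<n$. The set of matrices on which the method breaks down has codimension $2(n-k+1)$ instead of one, which is also optimal. Finally, a linear correction of $Z$ gives a variant that is defined on the whole tangent bundle.
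\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

For $1\le k\le n$, the linear maps from $\R^{2k}$ to $\R^{2n}$ that preserve the standard symplectic form make up the \emph{symplectic Stiefel manifold}
\[
\Spkn=\{X\in\Rnk \;:\; X^TJ_{2n}X=J_{2k}\},\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},
\]
a noncompact embedded submanifold of $\Rnk$ \cite{GSAS21}. The problem
\begin{equation}\label{eq:min}
\min_{X\in\Spkn} f(X)
\end{equation}
is met, for instance, in the computation of symplectic eigenvalues \cite{SAGS21} and in the reduction of Hamiltonian models \cite{PM16}. A Riemannian method for \eqref{eq:min} selects a tangent vector $Z$ at the current iterate $X$ and converts it to a feasible point by a retraction. The domain of the retraction limits the steps that the method can try.

The Cayley and quasi-geodesic retractions were introduced in \cite{GSAS21}. The former, studied further in \cite{BZ21,OH23,JZ24}, has poles. The latter is globally defined, but needs matrix exponentials and can grow exponentially. Gao, Son and Stykel \cite{GSS} proposed to take the symplectic factor in the SR decomposition \cite{DD75,BG86,Sal05} of $X+Z$. In their experiments, this retraction preserved the constraint best, because symplecticity is computed afresh from $X+Z$ in each step. Their main result \cite[Theorems~3.7 and~3.8]{GSS} says that it is a retraction whose domain contains all tangent vectors with $\|Z\|_2<1$. It was subsequently used in Newton methods \cite{GSS24}. More recently, Peng and Gao \cite{PG26} constructed a polar retraction on general quadratic matrix manifolds, and Tiep and Son \cite{TS26} obtained a counterpart of the SR retraction on the indefinite Stiefel manifold. When the forms involved are given by $J_{2n}$, $J_{2k}$ or by signature matrices, the radius guaranteed in these works is again one, see \cite[Proposition~2 and Remark~2]{TS26}.

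We call a retraction \emph{ambient} if its value depends on $(X,Z)$ only through $X+Z$. This class contains every retraction obtained from a matrix decomposition as in \cite[Proposition~4.1.2]{AMS08}, and also the metric projection \cite{AM12}. An ambient retraction leaves $X+Z$ unchanged if this matrix is already symplectic. The class excludes the trivial way of enlarging a domain, which is to shorten $Z$ before retracting. It is therefore natural to ask how large the domain of an ambient retraction can be.

In this paper, we construct an ambient retraction, called the \emph{balanced SR retraction}, which adds one complex QR decomposition and one small Cholesky decomposition to the method of \cite{GSS}. We show in Theorem~\ref{th:domain} that it is defined if
\[
\|Z\|_2<1+\sqrt2\qquad\text{or}\qquad \|Z\|_F<2+\sqrt2 .
\]
Both radii are $1+\sqrt2$ times those of the SR retraction, and they also exceed those of the Cayley retraction. Throughout the domain, the pivots of the SR step stay away from zero and the result is bounded linearly in terms of $X+Z$ (Proposition~\ref{prop:bsf}). Moreover, almost every line through the origin of a tangent space lies entirely in the domain (Proposition~\ref{prop:thin}).

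We then prove in Theorem~\ref{th:upper} that no ambient retraction has a larger radius. This holds in the Frobenius norm for all $k\le n$, and in the spectral norm for $2\le k<n$. For $k=n=1$, the best radius in the spectral norm is $3.330\ldots$, and the new retraction attains it. In the two remaining cases $1=k<n$ and $2\le k=n$, we only show that the best radius in the spectral norm lies between $1+\sqrt2$ and $3.330\ldots$.

Several of our tools are classical. The splitting of a symplectic matrix into a complex-linear and an antilinear part is the complex, or Bogoliubov, form of the symplectic group \cite[Chapter~4]{Fol89}. The fact that elimination needs no pivoting when the symmetric part of a matrix is positive definite is well known, see \cite{GVL79}. Homological lower bounds for sets of discontinuities are familiar in other contexts, e.g., \cite{Ell13}. To our knowledge, the balancing step, the radius estimate and the matching obstruction are new.

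The paper proceeds as follows. Section~\ref{sec:complex} describes $\Spkn$ and its tangent spaces in complex form. In Section~\ref{sec:retr}, we examine the existing retractions on a test line, and then construct the new one and study its domain. Optimality is the subject of Section~\ref{sec:opt}. Section~\ref{sec:global} presents a globally defined, non-ambient variant and the consequences for gradient methods. Section~\ref{sec:concl} concludes.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_{\min}$ for the smallest singular value, and $e_j$ for the canonical basis vectors. The conjugate, transpose and conjugate transpose of $\alpha$ are $\bar\alpha$, $\alpha^T$ and $\alpha^*$, and $\succeq$ is the semidefinite order. The set of complex $n\times k$ matrices of rank $k$ is $\Cfull$. Triangular factors in QR and Cholesky decompositions are upper triangular with positive diagonal. Homology groups $\mathrm{H}_j$ have integer coefficients. Throughout,
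\[
m=n-k,\qquad r_*=1+\sqrt2,\qquad E=[e_1,\ldots,e_k]\in\CC^{n\times k}.
\]

\section{Complex form of the symplectic Stiefel manifold}\label{sec:complex}

Every $A\in\Rnk$ is the sum of
\[
A_\rc=\tfrac12\bigl(A+J_{2n}^TAJ_{2k}\bigr)\qquad\text{and}\qquad
A_\ra=\tfrac12\bigl(A-J_{2n}^TAJ_{2k}\bigr).
\]
These parts satisfy $A_\rc J_{2k}=J_{2n}A_\rc$ and $A_\ra J_{2k}=-J_{2n}A_\ra$, and their spectral norms are at most $\|A\|_2$. We identify a real vector $[q^T,p^T]^T$ with the complex vector $q+\iu p$. If $A$ is partitioned into $n\times k$ blocks $A_{ij}$, then $A_\rc$ and $A_\ra$ act as $v\mapsto\alpha v$ and $v\mapsto\beta\bar v$, respectively, where
\begin{equation}\label{eq:alphabeta}
\alpha=\tfrac12(A_{11}+A_{22})+\tfrac{\iu}{2}(A_{21}-A_{12}),\qquad
\beta=\tfrac12(A_{11}-A_{22})+\tfrac{\iu}{2}(A_{21}+A_{12}).
\end{equation}
This is a real-linear bijection between $\Rnk$ and pairs of complex $n\times k$ matrices. We write $A=\pair{\alpha}{\beta}$ and call $\alpha=\alpha(A)$ the \emph{linear part} of $A$. The transposes $A_\rc^T$ and $A_\ra^T$ act as $w\mapsto\alpha^*w$ and $w\mapsto\beta^T\bar w$.

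The matrix $A$ is symplectic if and only if $G(A):=J_{2k}^TA^TJ_{2n}A$ equals $I_{2k}$. Since $G(A)=(A_\rc-A_\ra)^T(A_\rc+A_\ra)$, the symmetric and skew-symmetric parts of $G(A)$ are
\begin{align}
M(A)&=A_\rc^TA_\rc-A_\ra^TA_\ra=\pair{\alpha^*\alpha-\beta^T\bar\beta}{0},\label{eq:M}\\
N(A)&=A_\rc^TA_\ra-A_\ra^TA_\rc=\pair{0}{\alpha^*\beta-(\alpha^*\beta)^T}.\notag
\end{align}
Hence $X=\pair{a}{b}$ belongs to $\Spkn$ if and only if
\begin{equation}\label{eq:sympl}
a^*a-b^T\bar b=I_k\qquad\text{and}\qquad a^*b\ \text{ is symmetric}.
\end{equation}
In particular, $\sigma_{\min}(a)\ge1$, and so $\Spkn$ lies in the open set
\[
\mU=\{A\in\Rnk\;:\;\alpha(A)\in\Cfull\}=\{A\in\Rnk\;:\;\sigma_{\min}(A_\rc)>0\}.
\]
The rank-deficient complex $n\times k$ matrices form a variety of complex codimension $m+1$. Thus the complement of $\mU$ has real codimension $2m+2$.

The tangent space $\TX$ is the kernel of the derivative of $G$ at $X$ \cite[Proposition~3.3]{GSAS21}. Therefore, $Z=\pair{a'}{b'}$ is tangent at $X=\pair{a}{b}$ if and only if
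\begin{equation}\label{eq:tangent}
a^*a'+(a')^*a=b^T\overline{b'}+(b')^T\bar b\qquad\text{and}\qquad a^*b'+(a')^*b\ \text{ is symmetric}.
\end{equation}
In real terms, the first condition reads
\begin{equation}\label{eq:tangentreal}
(X_\rc v)^T(Z_\rc v)=(X_\ra v)^T(Z_\ra v)\qquad\text{for all } v\in\R^{2k}.
\end{equation}

To treat the spectral and Frobenius norms together, we use
\[
\nu(Z)=\max_{v\in\R^{2k},\,\|v\|=1}\bigl(\|Z_\rc v\|^2+\|Z_\ra v\|^2\bigr)^{1/2}.
\]
We have $Zv=Z_\rc v+Z_\ra v$ and $ZJ_{2k}v=J_{2n}(Z_\rc v-Z_\ra v)$. By the parallelogram law, the sum in parentheses equals $\frac12(\|Zv\|^2+\|ZJ_{2k}v\|^2)$. As $v$ and $J_{2k}v$ are orthonormal, we get
\begin{equation}\label{eq:nu}
\nu(Z)\le\min\bigl\{\|Z\|_2,\ \|Z\|_F/\sqrt2\bigr\}.
\end{equation}
The next lemma shows that a tangent step must be long in order to leave $\mU$.

\begin{lemma}\label{lem:key}
Let $X\in\Spkn$, $Z\in\TX$, and $\kappa(X)=\min\{1/r_*,\|X_\ra\|_2\}$. Then
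\[
\sigma_{\min}\bigl((X+Z)_\rc\bigr)\ge 1-\kappa(X)\,\nu(Z).
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is positive. For a unit vector $v\in\R^{2k}$, put
\[
x=X_\rc v,\qquad y=X_\ra v,\qquad p=Z_\rc v,\qquad q=Z_\ra v,\qquad \sigma=\|y\|^2.
\]
From $M(X)=I_{2k}$ we have $\|x\|^2=1+\sigma$, and \eqref{eq:tangentreal} gives $x^Tp=y^Tq=:\mu$. The Cauchy--Schwarz inequality, applied to both expressions for $\mu$, yields
\[
\mu^2\bigl(\|x\|^2+\|y\|^2\bigr)\le\|x\|^2\|y\|^2\bigl(\|q\|^2+\|p\|^2\bigr),
\qquad\text{so that}\qquad
\frac{\mu^2}{\|x\|^4}\le\frac{\sigma}{(1+\sigma)(1+2\sigma)}\,\nu(Z)^2 .
\]
The last fraction is at most $\sigma\le\|X_\ra\|_2^2$. It is also at most $r_*^{-2}$, because $r_*^2=3+2\sqrt2$ and hence
\begin{equation}\label{eq:square}
(1+\sigma)(1+2\sigma)-r_*^2\,\sigma=(1-\sqrt2\,\sigma)^2\ge0 .
\end{equation}
Thus $|\mu|\le\kappa(X)\nu(Z)\|x\|^2$, and
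\[
\|x\|\,\|x+p\|\ge x^T(x+p)=\|x\|^2+\mu\ge\bigl(1-\kappa(X)\nu(Z)\bigr)\|x\|^2 .
\]
Since $\|x\|\ge1$ and $x+p=(X+Z)_\rc v$, the claim follows.
\end{proof}

\section{Retractions on $\Spkn$}\label{sec:retr}

By a \emph{retraction} we mean a smooth map $(X,Z)\mapsto\mR_X(Z)\in\Spkn$, defined on an open neighborhood of the zero section of the tangent bundle, such that $\mR_X(0)=X$ and $\frac{\mathrm d}{\mathrm dt}\mR_X(tZ)|_{t=0}=Z$. It is \emph{ambient} if, on its domain,
\begin{equation}\label{eq:ambient}
X+Z=\tilde X+\tilde Z\quad\Longrightarrow\quad \mR_X(Z)=\mR_{\tilde X}(\tilde Z).
\end{equation}
Its \emph{radius} $\rad_2(\mR)$ is the supremum of all $r$ for which the domain contains every pair $(X,Z)$ with $\|Z\|_2<r$. The radius $\rad_F(\mR)$ is defined in the same way with the Frobenius norm, that is, with the Euclidean metric on $\Spkn$.

\subsection{Existing retractions}\label{ssec:existing}

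Let $P=[e_1,e_3,\ldots,e_{2k-1},e_2,e_4,\ldots,e_{2k}]$, so that $PJ_{2k}P^T=\hat J:=\diag(J_2,\ldots,J_2)$. We use the following result \cite[Theorem~3.1 and Proposition~3.5]{GSS}. Suppose that $B\in\Rnk$ and that all leading principal minors of even order of $PB^TJ_{2n}BP^T$ are nonzero. Then $B$ has a unique \emph{SR decomposition} $B=SR$, in which $S\in\Spkn$ and $\hat R=PRP^T$ is upper triangular with $2\times2$ diagonal blocks
\begin{equation}\label{eq:blocks}
r_j\diag(1,\varepsilon_j),\qquad r_j>0,\quad\varepsilon_j\in\{-1,1\},\quad j=1,\ldots,k.
\end{equation}
The symplectic Gram--Schmidt process \cite{Sal05}, in the form \cite[Algorithm~3]{GSS}, computes it without breakdown. We call the $r_j$ the \emph{pivots} and write $S=\sfac(B)$. The process takes $O(nk^2)$ arithmetic operations and $k$ square roots of positive numbers. Hence $\sfac$ is real analytic on the open set of such $B$. By uniqueness, it fixes every symplectic matrix.

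The SR retraction is $\mR^{\rm SR}_X(Z)=\sfac(X+Z)$, and the polar retraction is $(X+Z)\,G(X+Z)^{-1/2}$. To see where they fail, consider
\begin{equation}\label{eq:testline}
X_0=\pair{E}{0},\qquad Z_0=\pair{0}{Ee_1e_1^T},\qquad \|Z_0\|_2=1,\qquad\|Z_0\|_F=\sqrt2 .
\end{equation}
By \eqref{eq:tangent}, $Z_0$ is tangent at $X_0$. Columns $1$ and $k+1$ of $X_0+tZ_0$ are $(1+t)e_1$ and $(1-t)e_{n+1}$, and the other columns are those of $X_0$. Substitution shows that both retractions, as well as the Cayley and quasi-geodesic retractions of \cite{GSAS21}, map $tZ_0$ to a matrix with first column $\lambda(t)e_1$, where $\lambda$ is listed in Table~\ref{tab:compare}. The singularities of $\lambda$ give the upper bounds on the radii in the table. In particular, the SR retraction has no continuous extension to the closed unit ball. It has to be modified if the radius is to grow.

\begin{table}[htbp]
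\centering\small
\caption{Retractions on $\Spkn$: behavior on the test line \eqref{eq:testline} and radii. The lower bounds in the first two rows come from \cite{GSS,PG26} and from Remark~\ref{rem:SRradius}. The last two rows are established in this paper.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
retraction & $\lambda(t)$ & $\rad_2$ & $\rad_F$\\
\midrule
SR \cite{GSS} & $\sqrt{(1+t)/(1-t)}$, $|t|<1$ & $1$ & $\sqrt2$\\
polar \cite{PG26} & $\sqrt{(1+t)/(1-t)}$, $|t|<1$ & $1$ & $\le\sqrt2$\\
Cayley \cite{GSAS21} & $(2+t)/(2-t)$ & $\le2$ & $\le2\sqrt2$\\
quasi-geodesic \cite{GSAS21} & $\mathrm e^t$ & $\infty$ & $\infty$\\
\midrule
balanced SR, $h\equiv1$ & $t+\sqrt{1+t^2}$ & $\ge1+\sqrt2$ & $2+\sqrt2$\\
global variant & $t+\sqrt{1+t^2}$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Balancing before the SR decomposition}\label{ssec:balance}

The construction has two steps. First, we show that the SR decomposition is controlled by the symmetric part $M(B)$ of $G(B)$, however large the skew-symmetric part $N(B)$ may be.

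\begin{lemma}\label{lem:tame}
Let $B\in\Rnk$ satisfy $M(B)\succeq\theta I_{2k}$ with $\theta>0$. Then $B$ satisfies the above condition on the minors. In its SR decomposition, all pivots are at least $\sqrt\theta$, and every column of $\sfac(B)$ has norm at most $1+2\|B_\ra\|_2/\sqrt\theta$.
\end{lemma}

\begin{proof}
Every principal submatrix of $PG(B)P^T=\hat J^T\,PB^TJ_{2n}BP^T$ has a positive-definite symmetric part and is therefore nonsingular. Since $\hat J$ is block diagonal with $2\times2$ blocks of determinant one, the leading principal minors of even order of $PB^TJ_{2n}BP^T$ are nonzero. So the decomposition $B=SR$ exists.

Put $\tilde R=J_{2k}^TRJ_{2k}$. Then $G(B)=J_{2k}^TR^TJ_{2k}R=\tilde R^TR$. By \eqref{eq:blocks}, the matrix $P\tilde RP^T=\hat J^T\hat R\hat J$ is block upper triangular with diagonal blocks $r_j\diag(\varepsilon_j,1)$. Hence the diagonal blocks of $P\tilde RR^{-1}P^T$ are $\varepsilon_jI_2$. For $i\in\{j,k+j\}$ and $y=R^{-1}e_i$, we obtain
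\[
y^TM(B)y=y^TG(B)y=(\tilde Ry)^Te_i=(\tilde RR^{-1})_{ii}=\varepsilon_j .
\]
The left-hand side is at least $\theta\|y\|^2$. Consequently, $\varepsilon_j=1$ and $\|y\|\le1/\sqrt\theta$. As the $i$-th entry of $y$ is $1/r_j$, this gives $r_j\ge\sqrt\theta$. Finally, \eqref{eq:M} turns $y^TM(B)y=1$ into $\|B_\rc y\|^2=1+\|B_\ra y\|^2$, whence
\[
\|Se_i\|=\|By\|\le\|B_\rc y\|+\|B_\ra y\|\le1+2\|B_\ra y\|\le1+2\|B_\ra\|_2/\sqrt\theta .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:SRradius}
For $Z\in\TX$, we have $G(X+Z)=I_{2k}+G(Z)$ and therefore
\begin{equation}\label{eq:MXZ}
M(X+Z)=I_{2k}+Z_\rc^TZ_\rc-Z_\ra^TZ_\ra,\qquad \|M(X+Z)-I_{2k}\|_2\le\nu(Z)^2 .
\end{equation}
By Lemma~\ref{lem:tame}, the SR retraction is defined for $\nu(Z)<1$. In view of \eqref{eq:nu}, this recovers \cite[Theorem~3.8]{GSS} and shows that $\rad_F(\mR^{\rm SR})\ge\sqrt2$.
\end{remark}

Second, we enforce the hypothesis of Lemma~\ref{lem:tame} by changing the triangular factor of the linear part. A \emph{balancing function} is a $C^\infty$ function $h:\R\to\R$ with
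\[
h(1)=1\qquad\text{and}\qquad\theta_h:=\inf_{t\in\R}h(t)>0 .
\]
The simplest example is $h\equiv1$. We apply $h$ to a Hermitian matrix through its eigenvalues. Algorithm~\ref{alg:bsf} defines the \emph{balanced matrix} $\mB_h(A)$ and the \emph{balanced symplectic factor} $\bsf_h(A)$ of $A\in\mU$.

\begin{algorithm}[htbp]
\caption{Balanced symplectic Gram--Schmidt algorithm}
\label{alg:bsf}
\begin{algorithmic}[1]
\REQUIRE $A\in\mU$ and a balancing function $h$.
\ENSURE $\bsf_h(A)\in\Spkn$.
\STATE Write $A=\pair{\alpha}{\beta}$ using \eqref{eq:alphabeta}, and set $\Gamma=\alpha^*\alpha-\beta^T\bar\beta$.
\STATE Compute the thin QR decomposition $\alpha=QT$.
\STATE Compute the Cholesky decomposition $h(\Gamma)+\beta^T\bar\beta=L^*L$.
\STATE Set $\mB_h(A)=\pair{QL}{\beta}$.
\STATE Compute $\bsf_h(A)=\sfac(\mB_h(A))$ by the symplectic Gram--Schmidt process.
\end{algorithmic}
\end{algorithm}

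\begin{proposition}\label{prop:bsf}
Algorithm~\textup{\ref{alg:bsf}} runs without breakdown for every $A\in\mU$, and it has the following properties.
\begin{enumerate}
\item[\textup{1)}] The map $\bsf_h:\mU\to\Spkn$ is smooth. It is real analytic if $h$ is a polynomial.
\item[\textup{2)}] The pivots in step~\textup{5} are at least $\sqrt{\theta_h}$, and each column of $\bsf_h(A)$ has norm at most $1+2\|A_\ra\|_2/\sqrt{\theta_h}$.
\item[\textup{3)}] If $h(t)=t$ for all eigenvalues $t$ of $M(A)$, then $\mB_h(A)=A$ and $\bsf_h(A)=\sfac(A)$. In particular, $\bsf_h(X)=X$ for all $X\in\Spkn$.
\end{enumerate}
\end{proposition}

\begin{proof}
Step~2 is possible because $\alpha\in\Cfull$. Step~3 is possible because $h(\Gamma)\succeq\theta_hI_k$ and $\beta^T\bar\beta=\bar\beta^*\bar\beta\succeq0$. By \eqref{eq:M},
\[
M(\mB_h(A))=\pair{L^*L-\beta^T\bar\beta}{0}=\pair{h(\Gamma)}{0}\succeq\theta_hI_{2k}.
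\]
Since $\mB_h(A)_\ra=A_\ra$, Lemma~\ref{lem:tame} shows that step~5 is possible and proves~2).

The QR, Cholesky and SR factors are real analytic on the sets where we use them. For~1), it remains to see that $h(\Gamma)$ is a smooth function of the Hermitian matrix $\Gamma$. Near a given $\Gamma$, we may take $h$ compactly supported. Then $h(\Gamma)=\int_\R\hat h(\tau)\mathrm e^{\iu\tau\Gamma}\,\mathrm d\tau$ with a rapidly decreasing $\hat h$. The derivatives of $\mathrm e^{\iu\tau\Gamma}$ in Hermitian directions grow polynomially in $\tau$, so the integral is smooth in $\Gamma$.

The matrices $M(A)$ and $\Gamma$ have the same set of eigenvalues. Under the assumption of~3), we therefore have $h(\Gamma)=\Gamma$ and $L^*L=\alpha^*\alpha=T^*T$. Uniqueness of the Cholesky factor gives $L=T$, and so $\mB_h(A)=A$. For symplectic $A$, the assumption holds because $M(A)=I_{2k}$ and $h(1)=1$.
\end{proof}

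If $h$ is a polynomial, Algorithm~\ref{alg:bsf} consists of $O(nk^2)$ arithmetic operations and $O(k)$ square roots. Otherwise, one Hermitian eigenvalue problem of order $k$ is solved in addition.

\subsection{The balanced SR retraction and its domain}\label{ssec:domain}

We can now state the first main result.

\begin{theorem}\label{th:domain}
For every balancing function $h$, the formula
\begin{equation}\label{eq:Rh}
\mR^h_X(Z)=\bsf_h(X+Z),\qquad X+Z\in\mU,
\end{equation}
defines an ambient retraction on $\Spkn$ with the following properties.
\begin{enumerate}
\item[\textup{1)}] For every $X\in\Spkn$, the domain of $\mR_X^h$ contains all $Z\in\TX$ such that
\[
\|Z\|_2<1+\sqrt2\qquad\text{or}\qquad\|Z\|_F<2+\sqrt2\qquad\text{or}\qquad\|X_\ra\|_2\|Z\|_2<1 .
\]
\item[\textup{2)}] Given $0<r_0<1$, one can choose $h$ such that $\mR^h_X(Z)=\mR^{\rm SR}_X(Z)$ for all $X\in\Spkn$ and all $Z\in\TX$ with $\|Z\|_2\le r_0$.
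\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bsf}, the map $\bsf_h$ is smooth on the open set $\mU\supset\Spkn$ and restricts to the identity on $\Spkn$. Hence $\mR_X^h(0)=X$. Differentiating $\bsf_h(\gamma(t))=\gamma(t)$ along a curve $\gamma$ in $\Spkn$ with $\gamma(0)=X$ and $\dot\gamma(0)=Z$, we obtain
\begin{equation}\label{eq:Dbsf}
\mathrm D\bsf_h(X)[Z]=Z\qquad\text{for all }Z\in\TX .
\end{equation}
Thus \eqref{eq:Rh} is a retraction, and it is ambient by its form.

By \eqref{eq:nu} and $2+\sqrt2=\sqrt2\,r_*$, each of the three conditions in~1) implies $\kappa(X)\nu(Z)<1$. Lemma~\ref{lem:key} then gives $X+Z\in\mU$.

For~2), take a smooth function $h\ge(1-r_0^2)/2$ with $h(t)=t$ for $t\ge1-r_0^2$. If $\|Z\|_2\le r_0$, then all eigenvalues of $M(X+Z)$ are at least $1-r_0^2$ by \eqref{eq:MXZ}, and part~3) of Proposition~\ref{prop:bsf} applies.
\end{proof}

The third condition in~1) shows that $\mR^h_X$ is defined on the whole tangent space when $X_\ra=0$. This includes the cotangent lift \cite{PM16}, which serves as the initial guess for model reduction in \cite{GSS}.

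\begin{remark}
The choice $h(t)=(1+t^2)/2$ stays close to the SR retraction without an eigenvalue computation. Here $\theta_h=1/2$ and $L^*L-T^*T=\frac12(\Gamma-I_k)^2$, which has norm at most $\frac12\|Z\|_2^4$ by \eqref{eq:MXZ}. Since the Cholesky factor and $\sfac$ are locally Lipschitz, $\mR^h_X(Z)=\mR^{\rm SR}_X(Z)+O(\|Z\|_2^4)$ for fixed $X$ as $Z\to0$.
\end{remark}

\begin{remark}
Existence also tolerates errors in the data, uniformly in $X$. If $\Delta\in\Rnk$ is arbitrary and $\|Z\|_2/r_*+\|\Delta\|_2<1$, then $X+Z+\Delta\in\mU$ by Lemma~\ref{lem:key}. The SR decomposition has no such margin even for $Z=0$, as the symplectic matrix $\diag(\delta,1/\delta)$ is within distance $\delta$ of a singular one.
\end{remark}

Outside the guaranteed ball, the two retractions differ even more. On the test line \eqref{eq:testline}, the Pfaffian of $P(X_0+tZ_0)^TJ_{2n}(X_0+tZ_0)P^T$ equals $1-t^2$ and changes sign. Hence the SR retraction meets a breakdown along every direction near $Z_0$. For the balanced retraction, such directions are exceptional. In the proofs below, we use the standard properties of the dimension of semialgebraic sets \cite{BCR98}.

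\begin{proposition}\label{prop:thin}
For every $X\in\Spkn$, the real algebraic set $\mathcal E_X=\{Z\in\TX: X+Z\notin\mU\}$ has codimension at least $2(n-k+1)$ in $\TX$. Consequently, for almost every $Z\in\TX$, the curve $t\mapsto\mR_X^h(tZ)$ is defined and smooth on all of $\R$.
\end{proposition}

\begin{proof}
Let $X=\pair{a}{b}$ and $\ell=\dim\TX$. The set $\mathcal E_X$ is the projection of the semialgebraic set
\[
\mathcal I=\bigl\{([v],\pair{a'}{b'})\in\mathbb{CP}^{k-1}\times\TX\;:\;a'v=-av\bigr\}.
\]
Fix $v\neq0$. If $b\bar v=0$, then \eqref{eq:tangentreal} gives $\operatorname{Re}\,(av)^*(a'v)=0$. As $av\ne0$, the fiber of $\mathcal I$ over $[v]$ is empty.

Suppose that $b\bar v\ne0$. For any complex symmetric $W\in\CC^{n\times n}$, the pair $a'=W\bar b$, $b'=W\bar a$ satisfies \eqref{eq:tangent}. Indeed, both sides of the first condition equal $a^*W\bar b+b^T\bar Wa$, and $a^*b'+(a')^*b=a^*W\bar a+b^T\bar Wb$ is symmetric. Since $\bar bv\ne0$, the vector $a'v=W\bar bv$ takes all values in $\CC^n$ as $W$ varies. So the fiber over $[v]$ is an affine space of dimension $\ell-2n$.

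It follows that $\dim\mathcal E_X\le\dim\mathcal I\le(2k-2)+(\ell-2n)=\ell-2m-2$. The real multiples of elements of $\mathcal E_X$ form a semialgebraic set of dimension at most $\ell-2m-1<\ell$, which has measure zero. For $Z$ outside this set, the line $\R Z$ does not meet $\mathcal E_X$.
\end{proof}

\section{Optimality of the domain}\label{sec:opt}

In this section, we show that the constants in Theorem~\ref{th:domain} are forced by the topology of $\Spkn$. The idea is to find a cycle in $\Spkn$ that is not a boundary there, but bounds within the set of sums $X+Z$ with $Z$ in the given ball. An ambient retraction would push the filling back to $\Spkn$.

\subsection{A family of extremal tangent vectors}

For a unit vector $v\in\CC^k$, let
\[
E_v=E(I_k-vv^*),\qquad \mV_v=(\range E_v)^\perp=\operatorname{span}_\CC\{Ev,e_{k+1},\ldots,e_n\},\qquad \iota_v(y)=E_v+yv^* .
\]
The space $\mV_v$ has complex dimension $m+1$. For $y\in\mV_v$, we have $\iota_v(y)^*\iota_v(y)=I_k-vv^*+\|y\|^2vv^*$. Hence $\iota_v(y)\in\Cfull$ if and only if $y\ne0$. The following fact on complex Stiefel manifolds is classical.

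\begin{lemma}\label{lem:generator}
The map $\iota_v:\mV_v\setminus\{0\}\to\Cfull$ induces an isomorphism from $\mathrm H_{2m+1}(\mV_v\setminus\{0\})\cong\mathbb Z$ onto $\mathrm H_{2m+1}(\Cfull)$.
\end{lemma}

\begin{proof}
Restriction to $v^\perp$ defines a fiber bundle $\Cfull\to\CC_*^{n\times(k-1)}$. Its fiber $\{E_v+yv^*: y\notin\range E_v\}$ deformation retracts onto $\iota_v(\mV_v\setminus\{0\})$. The base is a point if $k=1$. Otherwise, it is homotopy equivalent to the manifold of orthonormal $(k-1)$-frames in $\CC^n$, which is $(2m+2)$-connected \cite[Section~4.2]{Hat02}. By the homotopy sequence of the bundle, $\iota_v$ induces isomorphisms of the homotopy groups up to degree $2m+1$. Since $\mV_v\setminus\{0\}\simeq S^{2m+1}$, the Hurewicz theorem completes the proof.
\end{proof}

Fix $\tau>0$ and put $c=\cosh\tau$, $s=\sinh\tau$, $d=c^2/s$. For unit vectors $v\in\CC^k$ and $u,w\in\mV_v$, define
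\begin{equation}\label{eq:family}
X(v,u,w)=\pair{E_v+c\,uv^*}{s\,wv^T},\qquad Z(v,u,w)=\pair{-c\,uv^*}{-d\,wv^T}.
\end{equation}

\begin{lemma}\label{lem:family}
The matrices $X$ and $Z$ in \eqref{eq:family} satisfy $X\in\Spkn$, $Z\in\TX$, and
\[
\|Z\|_F^2=2(c^2+d^2),\qquad \|Z\|_2^2=c^2+d^2+2cd\,|u^*w| .
\]
If $s^2=1/\sqrt2$, then $c^2+d^2=r_*^2$. The minimum of $c+d$ over $\tau>0$ is $\phi^{5/2}=3.330\ldots$, where $\phi=(1+\sqrt5)/2$.
\end{lemma}

\begin{proof}
Write $X=\pair{a}{b}$. Then $a^*a=I_k+s^2vv^*$, $b^T\bar b=s^2vv^*$ and $a^*b=cs\,(u^*w)\,vv^T$. So \eqref{eq:sympl} holds for every $\tau$. The matrix $Z$ is $-c/s$ times the derivative of $X$ with respect to $\tau$, and is therefore tangent.

The map $Z$ sends $x\in\CC^k$ to $-(c\zeta u+d\bar\zeta w)$ with $\zeta=v^*x$. It vanishes on $v^\perp$, and for $|\zeta|=1$,
\[
\|Z(\zeta v)\|^2=c^2+d^2+2cd\operatorname{Re}\bigl(\bar\zeta^{\,2}u^*w\bigr).
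\]
Summing over $\zeta\in\{1,\iu\}$ gives the Frobenius norm, and maximizing over $\zeta$ gives the spectral norm.

With $\sigma=s^2$, we have $c^2+d^2=(1+\sigma)(1+2\sigma)/\sigma$. By \eqref{eq:square}, this is $r_*^2$ for $\sigma=1/\sqrt2$. Finally, $c+d=\mathrm e^\tau\coth\tau$, and the derivative of this function has the sign of $\sinh2\tau-2$. At its zero, $\mathrm e^{2\tau}=2+\sqrt5=\phi^3$ and $\coth\tau=\phi$.
\end{proof}

The point of \eqref{eq:family} is that $X+Z$ does not depend on $u$. For $z\in\mV_v$ with $\|z\|\le1$, set
\begin{equation}\label{eq:Az}
A(v,z,w)=\pair{E_v+c\,zv^*}{\bigl(s-(1-\|z\|)d\bigr)\,wv^T}.
\end{equation}
Then
\begin{equation}\label{eq:AzXZ}
A\bigl(v,(1-t)u,w\bigr)=X(v,u,w)+tZ(v,u,w),\qquad 0\le t\le1 .
\end{equation}

\subsection{Upper bounds for ambient retractions}

The second main result does not require any differentiability.

\begin{theorem}\label{th:upper}
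Let $\mathcal D$ be the set of all pairs $(X,Z)$ in the tangent bundle of $\Spkn$ that satisfy the inequality in one of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $1\le k\le n$ and $\|Z\|_F\le2+\sqrt2$;
\item[\textup{(b)}] $1\le k\le n$ and $\|Z\|_2\le\phi^{5/2}$;
\item[\textup{(c)}] $2\le k<n$ and $\|Z\|_2\le1+\sqrt2$.
\end{enumerate}
In each case, there is no continuous map $\mR:\mathcal D\to\Spkn$ that satisfies \eqref{eq:ambient} and $\mR_X(0)=X$ for all $X$.
\end{theorem}

\begin{proof}
Suppose that $\mR$ exists. In cases (a) and (c), choose $\tau$ with $s^2=1/\sqrt2$. In case (b), choose $\tau$ with $c+d=\phi^{5/2}$. Let $\mathcal K$ be the set of pairs $(X(v,u,w),tZ(v,u,w))$ with $0\le t\le1$, where in case (c) we require $u^*w=0$. This set is compact, and $\mathcal K\subset\mathcal D$ by Lemma~\ref{lem:family}.

The map $(X,Z)\mapsto X+Z$ from $\mathcal K$ onto its image is a quotient map, since $\mathcal K$ is compact. By \eqref{eq:ambient}, there is thus a continuous map $\pi$ from this image to $\Spkn$ with $\pi(X+Z)=\mR_X(Z)$. In view of \eqref{eq:AzXZ},
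\[
\Phi(v,z,w)=\alpha\bigl(\pi(A(v,z,w))\bigr)\in\Cfull
\]
is defined and continuous for $\|z\|\le1$, subject to $z^*w=0$ in case (c). For $z=0$, one uses any admissible $u$ in \eqref{eq:AzXZ}; in case (c), such a vector exists because $m\ge1$. From $\mR_X(0)=X$ we get
\begin{equation}\label{eq:boundary}
\Phi(v,z,w)=\iota_v(cz)\qquad\text{if }\|z\|=1 .
\end{equation}

\emph{Cases \textup{(a)} and \textup{(b)}.} Fix $v$ and $w$. Then $\Phi$ extends the map $z\mapsto\iota_v(cz)$ from the unit sphere of $\mV_v$ to the unit ball, with values in $\Cfull$. So this map is zero on $\mathrm H_{2m+1}$, contrary to Lemma~\ref{lem:generator}.

\emph{Case \textup{(c)}.} Now $z$ is confined to a ball of real dimension $2m$. We gain the two missing dimensions by moving $v$. Let $v=(v_1,v_2,0,\ldots,0)^T$ range over the unit sphere $S^3$ of $\operatorname{span}_\CC\{e_1,e_2\}\subset\CC^k$, and put
\[
w(v)=\frac{\bar v_1^{\,2}\,Ev+\bar v_2\,e_n}{\sqrt{|v_1|^4+|v_2|^2}} .
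\]
Since $n>k$, this is a unit vector in $\mV_v$. It is smooth in $v$ and satisfies $w(\lambda v)=\bar\lambda w(v)$ for $|\lambda|=1$. Consider
\[
D=\bigl\{(v,z)\;:\;v\in S^3,\ z\in\mV_v,\ z^*w(v)=0,\ \|z\|\le1\bigr\}\big/\!\sim,\qquad (v,z)\sim(\lambda v,\lambda z)\ \text{ for }|\lambda|=1 .
\]
This is the unit disc bundle of a complex vector bundle of rank $m$ over $\mathbb{CP}^1$. Hence $D$ is a compact oriented manifold of dimension $2m+2$, whose boundary $\partial D$ is given by $\|z\|=1$.

The matrices $E_v$, $zv^*$ and $w(v)v^T$ are constant on equivalence classes. By \eqref{eq:Az}, $\Phi(v,z,w(v))$ therefore defines a continuous map $D\to\Cfull$. By \eqref{eq:boundary}, it extends
\[
g:\partial D\to\Cfull,\qquad g[v,z]=\iota_v(cz).
\]
Consequently,
\begin{equation}\label{eq:zeroclass}
g_*[\partial D]=0\quad\text{in }\mathrm H_{2m+1}(\Cfull).
\end{equation}

We compute this class a second time, using the explicit extension
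\[
F:D\to\CC^{n\times k},\qquad F[v,z]=\iota_v(cy),\qquad y=z+(1-\|z\|^2)\,v_1^2\,w(v)\in\mV_v .
\]
It is well defined, because $y$ is multiplied by $\lambda$ when $(v,z)$ is. As $z$ is orthogonal to $w(v)$, we have $y=0$ if and only if $z=0$ and $v_1=0$. So $F$ takes values in $\Cfull$ except at the single interior point $p_0=[e_2,0]$.

For small $\zeta\in\CC$, let $v(\zeta)=(\zeta e_1+e_2)/\sqrt{1+|\zeta|^2}$. Choose a smooth $U(\zeta)\in\CC^{n\times m}$ such that the columns of $V(\zeta)=[U(\zeta),\,w(v(\zeta))]$ form an orthonormal basis of $\mV_{v(\zeta)}$. Then $(\xi,\zeta)\mapsto[v(\zeta),U(\zeta)\xi]$ is a chart of $D$ centered at $p_0$. Let $\Sigma$ be the sphere $\|\xi\|^2+|\zeta|^2=\epsilon^2$ in this chart, with small $\epsilon>0$. The manifold obtained from $D$ by removing the open ball inside $\Sigma$ has boundary $\partial D\cup\Sigma$, and $F$ maps it into $\Cfull$. Hence
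\[
g_*[\partial D]=\pm F_*[\Sigma].
\]
On $\Sigma$, put $\eta=(1-\|\xi\|^2)/(1+|\zeta|^2)>0$ and
\[
F_t(\xi,\zeta)=\iota_{v(t\zeta)}\left(c\,V(t\zeta)\begin{bmatrix}\xi\\ \eta^t\zeta^2\end{bmatrix}\right),\qquad0\le t\le1 .
\]
The argument of $\iota_{v(t\zeta)}$ is a nonzero vector of $\mV_{v(t\zeta)}$. So this is a homotopy in $\Cfull$, and $F_1=F|_\Sigma$. The map $F_0$ is the composition of
\[
\Sigma\to\CC^{m+1}\setminus\{0\},\qquad(\xi,\zeta)\mapsto(\xi,\zeta^2),
\]
which has degree two, with the linear isomorphism $cV(0):\CC^{m+1}\to\mV_{e_2}$ and with $\iota_{e_2}$. By Lemma~\ref{lem:generator}, $g_*[\partial D]$ is twice a generator of $\mathrm H_{2m+1}(\Cfull)\cong\mathbb Z$. This contradicts \eqref{eq:zeroclass}.
\end{proof}

\begin{corollary}\label{cor:optimal}
For every ambient retraction $\mR$ on $\Spkn$ and every balancing function $h$,
\begin{align*}
\rad_F(\mR)&\le\rad_F(\mR^h)=2+\sqrt2&&\text{if }1\le k\le n,\\
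\rad_2(\mR)&\le\rad_2(\mR^h)=1+\sqrt2&&\text{if }2\le k<n,\\
\rad_2(\mR)&\le\rad_2(\mR^h)=\phi^{5/2}&&\text{if }k=n=1 .
\end{align*}
For all other $k$ and $n$, we have $\rad_2(\mR)\le\phi^{5/2}$ and $\rad_2(\mR^h)\ge1+\sqrt2$.
\end{corollary}

\begin{proof}
A retraction of radius greater than $r$ is defined on the closed balls of radius $r$. So the upper bounds, which apply to $\mR^h$ as well, follow from Theorem~\ref{th:upper}. The lower bounds are contained in Theorem~\ref{th:domain}, except for the one in the third line. There, $X=\pair{a}{b}$ and $Z=\pair{a'}{b'}$ have scalar parts, and $X+Z\notin\mU$ means $a'=-a$. Then \eqref{eq:tangent} gives $\operatorname{Re}(\bar bb')=-|a|^2$, so that $b\neq0$ and $|b'|\ge|a|^2/|b|$. Since $|a|^2=1+|b|^2$, Lemma~\ref{lem:family} yields $\|Z\|_2=|a'|+|b'|\ge|a|+|a|^2/|b|\ge\phi^{5/2}$.
\end{proof}

Algorithm~\ref{alg:bsf} fails only on the complement of $\mU$, which has codimension $2(n-k+1)$. The same obstruction shows that no continuous method for restoring symplecticity can have a thinner exceptional set.

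\begin{proposition}\label{prop:codim}
Let $\mathcal S\subset\Rnk\setminus\Spkn$ be semialgebraic, and let $\pi:\Rnk\setminus\mathcal S\to\Spkn$ be a continuous map that fixes every symplectic matrix. Then $\dim\mathcal S\ge4nk-2(n-k+1)$.
\end{proposition}

\begin{proof}
Fix $\tau$, $v$ and $w$ in \eqref{eq:Az}. For $Y\in\Rnk$, consider $A_Y(z)=A(v,z,w)+(1-\|z\|^2)Y$ on the unit ball of $\mV_v$. Its boundary values are symplectic. So $A_Y$ meets $\mathcal S$ only if $Y=(B-A(v,z,w))/(1-\|z\|^2)$ for some $B\in\mathcal S$ and $\|z\|<1$. These $Y$ form a semialgebraic set of dimension at most $\dim\mathcal S+2m+2$. If this number were less than $4nk$, some $A_Y$ would avoid $\mathcal S$. Then $z\mapsto\alpha(\pi(A_Y(z)))\in\Cfull$ would extend $z\mapsto\iota_v(cz)$ from the sphere to the ball, contrary to Lemma~\ref{lem:generator}.
\end{proof}

\section{A global variant and the Riemannian gradient method}\label{sec:global}

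By Theorem~\ref{th:upper}, a globally defined retraction must use $X$ and $Z$ separately. We show that a linear correction in front of Algorithm~\ref{alg:bsf} is enough. It is modeled on the derivative of the QR decomposition \cite[Example~8.1.5]{AMS08}. In this section, $h\equiv1$, and we write $\mB_1$ and $\bsf_1$ for the corresponding maps.

Let $X=\pair{a}{b}\in\Spkn$ and $Z=\pair{a'}{b'}\in\TX$. Let $a=Q_0T_0$ be the thin QR decomposition and $K=Q_0^*a'T_0^{-1}$. Denote by $\Theta$ the unique upper triangular matrix with real diagonal such that $\Theta+\Theta^*=K+K^*$. We define
\begin{equation}\label{eq:Rgl}
C_X(Z)=\pair{Q_0\Theta T_0}{0},\qquad \mR^{\rm gl}_X(Z)=\bsf_1\bigl(X+Z-C_X(Z)\bigr).
\end{equation}
This again takes $O(nk^2)$ arithmetic operations and $O(k)$ square roots. If $X_\ra=0$, then $K$ is skew-Hermitian by \eqref{eq:tangent}, and the correction vanishes.

\begin{theorem}\label{th:global}
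Formula \eqref{eq:Rgl} defines a real analytic retraction on the whole tangent bundle of $\Spkn$. All pivots in its SR step are at least one, and every column of $\mR_X^{\rm gl}(Z)$ has norm at most $1+2\|X+Z\|_2$. Moreover, for every compact set $\mathcal K\subset\Spkn$, there are constants $c_1$ and $c_2$ such that
\begin{equation}\label{eq:secondorder}
\|\mR^{\rm gl}_X(Z)-X\|_F\le c_1\|Z\|_F,\qquad\|\mR^{\rm gl}_X(Z)-X-Z\|_F\le c_2\|Z\|_F^2
\end{equation}
for all $X\in\mathcal K$ and all $Z\in\TX$.
\end{theorem}

\begin{proof}
The linear part of $X+Z-C_X(Z)$ is $a+\delta$ with $\delta=a'-Q_0\Theta T_0$. The matrix $a^*\delta=T_0^*(K-\Theta)T_0$ is skew-Hermitian, so
\[
(a+\delta)^*(a+\delta)=a^*a+\delta^*\delta\succeq I_k .
\]
Thus $X+Z-C_X(Z)\in\mU$ for all $(X,Z)$. The correction is analytic in $(X,Z)$ and satisfies $C_X(Z)_\ra=0$. Proposition~\ref{prop:bsf} with $\theta_h=1$ now gives analyticity, the bounds on pivots and columns, and $\mR_X^{\rm gl}(0)=X$.

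For $h\equiv1$, the balanced matrix depends on the linear part only through its factor $Q$. For small $|t|$, the matrix $X-tC_X(Z)=\pair{Q_0(I_k-t\Theta)T_0}{b}$ has $Q=Q_0$, because $(I_k-t\Theta)T_0$ is upper triangular with positive diagonal. Hence $\mB_1(X-tC_X(Z))=\mB_1(X)=X$, and so $\mathrm D\bsf_1(X)[C_X(Z)]=0$. As $C_X$ is linear, \eqref{eq:Dbsf} yields
\[
\frac{\mathrm d}{\mathrm dt}\mR_X^{\rm gl}(tZ)\Big|_{t=0}=\mathrm D\bsf_1(X)[Z-C_X(Z)]=Z .
\]

For $\|Z\|_F\le1$, the estimates \eqref{eq:secondorder} follow from Taylor's theorem on the compact set of pairs with $X\in\mathcal K$ and $\|Z\|_F\le1$. For $\|Z\|_F\ge1$, they follow from $\|\mR_X^{\rm gl}(Z)\|_F\le\sqrt{2k}\,(1+2\|X\|_2+2\|Z\|_F)$.
\end{proof}

Inequalities of the form \eqref{eq:secondorder}, valid for steps of any length, are the ones by which Boumal, Absil and Cartis \cite{BAC19} verify the hypotheses of their complexity bounds on compact submanifolds. The functions $\lambda$ in Table~\ref{tab:compare} show that they fail for the SR, polar, Cayley and quasi-geodesic retractions, already for $\mathcal K=\{X_0\}$.

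Both new retractions can be used in the non-monotone Riemannian gradient method \cite[Algorithm~4]{GSS} for \eqref{eq:min} with a continuously differentiable $f$. By \cite[Theorem~5.7]{GSAS21}, an accumulation point of its iterates is critical provided that the zero tangent vector at this point is interior to the domain of the retraction. The domains of $\mR^h$ and $\mR^{\rm gl}$ are open and contain the zero section, so this conclusion holds for both. With $\mR^{\rm gl}$, no trial step has to be rejected because the retraction is undefined.

\section{Conclusion}\label{sec:concl}

Balancing the linear part of $X+Z$ before the SR decomposition raises the guaranteed radius of the retraction by the factor $1+\sqrt2$ at the same order of cost. It also removes the blow-up of the symplectic factor and replaces a breakdown hypersurface by a set of the largest possible codimension. Among all retractions that depend on $X+Z$ only, the new radius is optimal in the Frobenius norm in all dimensions, and in the spectral norm for $2\le k<n$ and for $k=n=1$. A correction depending on $X$ eliminates the remaining breakdowns.

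The optimal radius in the spectral norm for $1=k<n$ and for $2\le k=n$ remains open within the interval $[1+\sqrt2,\phi^{5/2}]$. All our statements concern exact arithmetic. A rounding error analysis and a numerical comparison of different balancing functions are left for future work.

\end{document}
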